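# Learning probabilistic simple grammars from their residual languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic residual automata describe the stochastic languages whose residuals are convex combinations of finitely many of them. We consider finite generation by concatenation instead. It characterizes probabilistic simple grammars, or equivalently LL(1) grammars without empty rules. We prove that this whole class of context-free stochastic languages is PAC learnable from positive examples alone. The cost is polynomial in the size of the alphabet, the expected length, the inverse accuracy and $1/\rho$, where every nonterminal starts after some prefix of probability at least $\rho$. No query, bracketing, distinguishability or rank condition is used. The learner also returns a recognizer which accepts most of the language and no word outside it. If noisy parities are hard to learn, the parameter $\rho$ cannot be removed, and the result does not extend to all probabilistic context-free grammars.

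## Introduction

The difficult part of probabilistic grammatical inference is to find the structure of a model from a sample of words. For probabilistic deterministic automata (PDFA), state merging does this in polynomial time when any two states differ noticeably on some word ([2], [3]). Some such parameter is needed, since PDFA can encode noisy parities [4].

Esposito, Lemay, Denis and Dupont [1] proposed a way to go beyond PDFA: allow infinitely many residual languages, provided that a finite base generates them. They used convex combinations and obtained the probabilistic residual finite state automata (PRFA). Their learner requires exact probabilities, and they asked for one working from samples. Identification in the limit was obtained in [5]. Polynomial bounds for non deterministic models are known under conditioning assumptions [6], or with conditional queries [7]. All these methods need the residuals to span a space of small dimension, which excludes recursion.

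We replace convex combination by concatenation. This leads to the simple grammars of Korenjak and Hopcroft [8], which describe expressions in prefix notation, well-nested brackets, and all regular languages with an end marker. They are learnable with queries ([9], [10]). From positive data, efficient identification is known for restricted families, such as very simple grammars [11] and deterministic linear grammars [12]. Statistical guarantees for other context-free classes rest on conditions relating nonterminals to two-sided contexts or to characteristic words ([13], [14], [15]). To our knowledge, no published algorithm efficiently learns all probabilistic simple grammars from positive examples.

We give such an algorithm. A frequent prefix shows where a nonterminal starts, but nothing marks where it ends. The end must be found by a parser which is itself being learned, and its mistakes can be amplified at every level of nesting. Three observations overcome this. First, the number of remaining letters is a statistical test for the end of a phrase. Second, a parser which answers only when all the remaining candidate rules agree is never wrong. Third, if the rules must also agree on rounded letter probabilities, then a disagreement which is frequent anywhere in the data is frequent at a place where it can be settled.

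Answering only on agreement is the principle of reliable learning [16]. Descending a parse to find a faulty rule comes from [17] and [18], and is used with queries in [9]. Shifting a grid before rounding is an idea of [19].

Section 1 fixes the notation. In Sections 2 and 3 we define the base of a language and characterize the class by its residuals, adapting the prime normal form of simple grammars [20]. Section 4 compares the class with automata. Section 5 contains the main result, Theorem 3, and its limits.

## 1 Stochastic languages and probabilistic simple grammars

Let $\Sigma$ be a finite alphabet and let $\varepsilon$ be the empty word. A *stochastic language* is a probability distribution $P$ on $\Sigma^*$. Its expected length is denoted by $\|P\|$, and $d$ is the total variation distance. The *product* is defined by $(PR)(w)=\sum_{w=uv}P(u)R(v)$. Its unit $\mathbf 1$ is the point mass at $\varepsilon$.

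A *prefix code* is a set of words none of which is a proper prefix of another. The *weight* of a prefix code $U$ in a stochastic language $L$ is $L(U\Sigma^*)$. When it is positive, we set
$$(U^{-1}L)(w)=L(Uw)/L(U\Sigma^*).$$
The *residuals* of $L$ are the languages $u^{-1}L$ given by single words.

A *phrase* is a stochastic language of finite expected length whose support is a prefix code. Products and residuals of phrases are phrases. We have $\|PQ\|=\|P\|+\|Q\|$, and $\|P\|\ge1$ for every phrase $P\ne\mathbf 1$.

**Lemma 1.** *Let $P$ be a phrase, $R$ a stochastic language, and $v$ a word with $P(v\Sigma^*)>0$. Then $(PR)(v\Sigma^*)=P(v\Sigma^*)$ and $v^{-1}(PR)=(v^{-1}P)R$.*

*Proof.* No proper prefix of $v$ is in the support of $P$. Hence $(PR)(vy)=\sum_{y=y'z}P(vy')R(z)$ for all $y$. □

A *simple grammar* has a finite set $V$ of nonterminals and, for each $A\in V$ and $a\in\Sigma$, at most one rule $A\to a\,\alpha_{A,a}$, where $\alpha_{A,a}\in V^*$. Words over $V$ are called *stacks*, with the top on the left. A stack $A\beta$ reads $a$ and becomes $\alpha_{A,a}\beta$.

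A *probabilistic simple grammar* (PSG) also has a nonempty initial stack and, for each $A$, a distribution $\pi(\cdot|A)$ whose support is the set of letters having a rule. Letters are drawn according to the top of the stack until the stack is empty. We require a finite expected number of steps from each nonterminal. The length of the rules is not bounded.

The language $P_\alpha$ generated from a stack $\alpha$ is a phrase, and $P_{\alpha\beta}=P_\alpha P_\beta$. The class of languages generated by PSG is denoted by $L_{PSG}$. An LL(1) grammar without empty rules becomes simple when leftmost nonterminals are expanded.

## 2 The base of a phrase

A phrase other than $\mathbf 1$ is *prime* if it is not a product of two phrases other than $\mathbf 1$.

**Theorem 1.** *Every phrase has a unique factorization into prime phrases.*

*Proof.* A factorization exists because each nontrivial factor contributes at least 1 to the expected length.

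Let $F=PQ$, where $P$ and $Q$ are phrases. By Lemma 1, along a word of the support of $F$, the factor $P$ ends at the shortest prefix $v$ such that $\|v^{-1}F\|\le\|Q\|$. Moreover $P(v)=F(v\Sigma^*)$ and $Q=v^{-1}F$. So $F$ and $\|Q\|$ determine $P$ and $Q$.

Suppose that also $F=P'Q'$, with $\|Q\|\ge\|Q'\|$. Then $P$ never ends after $P'$. For $v$ in the support of $P$ we have $Q=(v^{-1}P')Q'$, so $E=v^{-1}P'$ does not depend on $v$. Since $P'(v\Sigma^*)=F(v\Sigma^*)=P(v)$, we get $P'=PE$. If $P$ and $P'$ are prime, then $P=P'$ and $Q=Q'$. We conclude by induction on the number of factors. □

**Definition 1.** *The* base *$\mathcal B_L$ of a phrase $L$ is the set of prime factors of its residuals.*

*Remark 1.* Every element of $\mathcal B_L$ is the first factor of some residual. It suffices to read one word from each of the factors which precede it.

## 3 Characterization of $L_{PSG}$

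**Theorem 2.** *For a phrase $L\neq\mathbf 1$, the following are equivalent.*

1. *$L\in L_{PSG}$.*
2. *The residuals of $L$ lie in a finitely generated monoid of phrases.*
3. *$\mathcal B_L$ is finite.*

*In this case $L$ is generated by a PSG with set of nonterminals $\mathcal B_L$, and no PSG for $L$ has fewer nonterminals.*

*Proof.* The residuals of a language generated by a PSG have the form $P_\alpha$, so 1 implies 2. By Theorem 1, 2 implies 3.

Assume 3. Let $P\in\mathcal B_L$ and $P(a\Sigma^*)>0$. By Remark 1 and Lemma 1, $a^{-1}P$ is a left factor of a residual, so its prime factors belong to $\mathcal B_L$. Take this factorization as $\alpha_{P,a}$, and set $\pi(a|P)=P(a\Sigma^*)$. Start from the factorization of any product $F$ of elements of $\mathcal B_L$. By induction on $|u|$, the prefix $u$ is emitted with probability $F(u\Sigma^*)$ and leaves the factorization of $u^{-1}F$ on the stack. Hence $F$ is generated. This applies to $L$ and to each nonterminal.

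In any PSG for $L$, the first prime factor of a residual $P_{A\beta}$ is that of $P_A$. Remark 1 then gives $|\mathcal B_L|\le|V|$. □

**Definition 2.** *A* cue *is a prefix code. A cue $U$* announces *a stochastic language $P$ in $L$ if $U^{-1}L=PR$ for some stochastic language $R$. For $L\in L_{PSG}$, $\rho(L)$ is the largest $\rho$ such that every element of $\mathcal B_L$ is announced by a single word of weight at least $\rho$.*

By Remark 1, $\rho(L)>0$ for every $L\in L_{PSG}$. If, in some PSG for $L$, each nonterminal is on top of the stack after some prefix of weight at least $\rho$, then $\rho(L)\ge\rho$.

## 4 Expressiveness of $L_{PSG}$

Let $L^\dashv$ be the language obtained by appending a new letter $\dashv$ to every word of $L$.

**Proposition 1.** *If $L$ is generated by a PDFA, then $L^\dashv\in L_{PSG}$. Some language of $L_{PSG}$ is generated by no probabilistic automaton. Some PRFA generates a language $L$ such that $L^\dashv\notin L_{PSG}$.*

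*Proof.* A PDFA gives rules of the forms $q\to aq'$ and $q\to{\dashv}$.

The grammar $S\to aSS\mid b$, with $\pi(a|S)=1/3$, has a support which is not regular.

Finally, let two states $q_1$ and $q_2$ loop on $a$ with probabilities $1/2$ and $1/4$, and stop otherwise. Add an initial state with four equally likely transitions: to $q_1$ on $a$ and on $b$, and to $q_2$ on $a$ and on $c$. This is a PRFA. After $a^{n+1}$ it stops with probability $(2^{n-1}+3/4)/(2^n+1)$. These values are all distinct, whereas a PSG has finitely many distributions for the next letter. □

## 5 PSG Learning

The learner receives independent words drawn from $L\in L_{PSG}$, with $\|L\|\le\ell$. We first suppose that it also has a list $\mathcal U$ of $N$ cues, decidable in polynomial time and including $\{\varepsilon\}$. We assume that, in some PSG $G$ for $L$, every nonterminal $A$ has a cue $U_A\in\mathcal U$ of weight at least $\rho$ such that
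$$U_A^{-1}L=P_AR_A. \tag{1}$$
The learner does not know which cues are useful. Corollary 1 will construct $\mathcal U$ from the sample.

By adding a nonterminal, we may suppose that the initial stack is a single symbol $S$, with $U_S=\{\varepsilon\}$ and $R_S=\mathbf 1$.

### 5.1 Preliminary definitions

Let $\theta\in(0,1)$ be the required accuracy. We make no attempt to optimize the following constants:
$$\gamma=\frac{\theta^2}{24},\qquad H=\Big\lceil\frac\ell\gamma\Big\rceil,\qquad \sigma=\frac{\gamma}{2H|\Sigma|},\qquad \omega=\frac{\sigma\gamma}{H},\qquad \eta=\frac{\omega}{4N|\Sigma|},$$
$$M=\Big\lceil\frac{\ell}{\rho\sigma}\Big\rceil,\qquad \lambda=1-\frac1M,\qquad g=\frac1{16M}.$$

**Colours.** For $U\in\mathcal U$, let $\hat\pi_U(a)$ be the empirical frequency of the letter $a$ after $U$. It is 0 if $U$ is not observed. These estimates are *accurate* if $|\hat\pi_{U_A}(a)-\pi(a|A)|<\eta$ for all $A$ and $a$. We assume accuracy throughout this subsection.

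Modulo $\omega$, the estimates are at most $N|\Sigma|$ points on a circle. The middle of a largest gap gives $t\in[\sigma,\sigma+\omega)$ such that each estimate is at distance at least $2\eta$ from all the *thresholds* $t,t+\omega,t+2\omega,\dots$

We round a number down to the nearest threshold, or to 0 if it is smaller than $t$. A rounded vector indexed by $\Sigma$ is a *colour*. A colour $c$ *allows* $a$ if $c(a)>0$.

Let $c_U$ be the rounding of $\hat\pi_U$. Each $\pi(a|A)$ is at distance at least $\eta$ from all thresholds, and $\pi(\cdot|A)$ rounds to $c_{U_A}$. We call this the colour of $A$. If $A$ has colour $c$, then
$$\sigma\le c(a)\le\pi(a|A)\le\Big(1+\frac\gamma H\Big)c(a)\ \text{ if $c$ allows $a$},\qquad \pi(a|A)<2\sigma\ \text{ otherwise.} \tag{2}$$

**Levels.** Let $\phi(R)=\sum_zR(z)\lambda^{|z|}$. This function is multiplicative. Hence
$$\phi(P_\beta R)\le\lambda\,\phi(R)\quad\text{for every nonempty stack }\beta. \tag{3}$$

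The *levels* are the numbers $i/(8M)$ for $1\le i\le 8M$. If $\|R\|\le M$, Jensen's inequality gives $\phi(R)\ge\lambda^M\ge1/4$. So $\phi(R)-\lambda\phi(R)\ge4g$, and there is a least level $\kappa(R)$ such that
$$\lambda\phi(R)+g\le\kappa(R)\le\phi(R)-g. \tag{4}$$
This level separates $R$ from all the languages $P_\beta R$ in which a phrase is still unfinished.

**Definition 3.** *A* main symbol *is a pair $\langle U,\kappa\rangle$, where $U\in\mathcal U$ and $\kappa$ is a level. An* auxiliary symbol *is a triple $[U,a,\kappa]$, where $c_U$ allows $a$. The possible* alternatives *of $[U,a,\kappa]$ are $\varepsilon$ and the products $[U,a,\kappa']\,X$, where $\kappa'<\kappa$ and $X$ is a main symbol.*

*A* version space *is a set of symbols, with a set of alternatives for each auxiliary symbol, such that:*

- *every auxiliary symbol has at least one alternative;*
- *the symbols occurring in alternatives are present;*
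- *if $\langle U,\kappa\rangle$ is present, so is $[U,a,\kappa]$ for each $a$ allowed by $c_U$.*

The *full* version space contains all symbols and alternatives. It has at most $\Gamma=(8M)^3N^2|\Sigma|$ alternatives in total. After a deletion, *cleaning* repeatedly removes the symbols and alternatives which violate the three conditions. The *start symbol* $X_0=\langle\{\varepsilon\},\kappa(\mathbf 1)\rangle$ is known to the learner.

**Definition 4.** *Given a version space, each symbol or alternative $Z$ has a* verdict *$f_Z(v)$ on each word $v$. It is a colour, or $\mathsf{end}$, or $\bot$ (no answer).*

1. *For $X=\langle U,\kappa\rangle$, $f_X(\varepsilon)=c_U$. If $c_U$ allows $a$, then $f_X(av)=f_{[U,a,\kappa]}(v)$. Otherwise $f_X(av)=\bot$.*
2. *The alternative $\varepsilon$ has verdict $\mathsf{end}$ on the empty word and $\bot$ elsewhere.*
3. *If $f_Y$ takes the value $\mathsf{end}$ on a prefix of $v$, let $v'$ be the shortest such prefix and write $v=v'v''$. Then $f_{YX}(v)=f_X(v'')$. Otherwise $f_{YX}(v)=f_Y(v)$.*
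4. *If all the alternatives of an auxiliary symbol $Y$ agree on every prefix of $v$, including $v$, then $f_Y(v)$ is their common verdict. Otherwise $f_Y(v)=\bot$.*

The recursion terminates, because a main symbol consumes a letter and an auxiliary symbol calls only main symbols and auxiliary symbols of lower level. Dynamic programming computes all verdicts on the factors of a word in polynomial time. Each of the four clauses preserves the following property:
$$f_Z(vb)\ne\bot\ \Longrightarrow\ f_Z(v)\text{ is a colour which allows }b. \tag{5}$$

**Definition 5.** *Consider a simple grammar in which each nonterminal has a colour, and a rule for each letter allowed by this colour. If a stack can read $v$, its* verdict *on $v$ is $\mathsf{end}$ when it is then empty, and the colour of its top otherwise.*

*A* naming *of this grammar is a relation between the symbols of a version space and stacks. It is extended to alternatives: $\varepsilon$ names the empty stack, and $YX$ names $\alpha B$ when $Y$ names $\alpha$ and $X$ names $B$. We require that:*

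- *a main symbol $\langle U,\kappa\rangle$ names only nonterminals of colour $c_U$, and if it names $A$, then $[U,a,\kappa]$ names $\alpha_{A,a}$ for each $a$ allowed by $c_U$;*
- *an auxiliary symbol which names $\alpha$ has an alternative which names $\alpha$.*

**Lemma 2.** *If $Z$ names $\alpha$ and $f_Z(v)\ne\bot$, then $\alpha$ can read $v$, and its verdict on $v$ is $f_Z(v)$.*

*Proof.* We follow the recursion of Definition 4. Clauses 1 and 2 are immediate. For clause 4, use an alternative which names $\alpha$.

For clause 3, let $Y$ name $\alpha'$ and $X$ name $B$, with $\alpha=\alpha'B$. If $f_Y(v')=\mathsf{end}$, then reading $v'$ from $\alpha$ leaves exactly $B$, and the induction hypothesis applies to $X$ and $v''$. Otherwise $f_Y(v)$ is a colour. Then $v$ does not exhaust $\alpha'$, so $\alpha'$ and $\alpha'B$ have the same top after reading $v$. □

We now name the target $G$. For each $A$, let $X_A=\langle U_A,\kappa(R_A)\rangle$ name $A$. Let $a$ be allowed by the colour of $A$, and write $\alpha_{A,a}=B_1\cdots B_k$. For $0\le j\le k$, set
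$$R_j=P_{B_{j+1}\cdots B_k}R_A,\qquad Y_j=[U_A,a,\kappa(R_j)],$$
and let $Y_j$ name $B_1\cdots B_j$. By (1) and Lemma 1,
$$(U_Aa)^{-1}L=P_{B_1\cdots B_j}\,R_j. \tag{6}$$
The cues $U_A$ and $U_Aa$ have weight at least $\rho\sigma$. So $\|R_A\|$ and $\|R_j\|$ are at most $\ell/(\rho\sigma)\le M$, and the levels exist. By (3) and (4), $\kappa(R_{j-1})<\kappa(R_j)$.

We call the symbols $X_A$ and $Y_j$ *true*. The *true alternatives* are $\varepsilon$ for $Y_0$, and $Y_{j-1}X_{B_j}$ for $Y_j$. A symbol may arise in several ways, and the arguments below apply to each of them.

A version space is *safe* if it contains all true symbols and true alternatives. The relation just defined is then a naming of $G$, in which $X_0$ names $S$. The full version space is safe.

**Definition 6.** *A* type *is a tuple $\tau=(Y,r,r',c,c')$, where $r$ and $r'$ are alternatives of $Y$, and $c\ne c'$ belong to $\{c_U\mid U\in\mathcal U\}\cup\{\mathsf{end}\}$. Its* conflict set *is*
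$$K_\tau=\{v\mid f_r(v)=c,\ f_{r'}(v)=c',\ f_Y(s)\ne\bot\text{ for every proper prefix $s$ of $v$}\}.$$
*A word $v$* blocks *$Z$ if $f_Z(v)=\bot$ and, for every prefix $sb$ of $v$ with $b\in\Sigma$, $f_Z(s)$ is a colour which allows $b$.*

There are at most $T=\Gamma^2(N+1)^2$ types. Each $K_\tau$ is a prefix code, because $f_Y=\bot$ on $K_\tau$.

**Lemma 3.** *If $v$ blocks $Z$, one can compute in polynomial time a type $\tau=(Y,r,r',c,c')$ and a decomposition $v=v_1v_2$ such that $v_2\in K_\tau$ and*
$$f_Y(s)=f_Z(v_1s)\quad\text{for every proper prefix $s$ of $v_2$}. \tag{7}$$

*Proof.* We follow the recursion again. No word blocks the alternative $\varepsilon$.

If $Z=\langle U,\kappa\rangle$, then $v=av'$ and $v'$ blocks $[U,a,\kappa]$. We continue with this symbol, and $a$ becomes part of $v_1$.

Let $Z=Y'X$. If $v=v'v''$ as in clause 3, then $f_Z(v's)=f_X(s)$ for all $s$. So $v''$ blocks $X$, and $v'$ becomes part of $v_1$. Otherwise $f_Z$ and $f_{Y'}$ agree on all prefixes of $v$, and $v$ blocks $Y'$.

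If $Z$ is auxiliary, all its alternatives agree with $f_Z$ on the proper prefixes of $v$. If one of them has verdict $\bot$ on $v$, then $v$ blocks it, and we continue with the first such alternative. Otherwise two alternatives have distinct verdicts other than $\bot$. We then take $Y=Z$ and $v_2=v$. □

We say that $w$ *fails with type $\tau$* if $|w|\le H$, some prefix of $w$ blocks $X_0$, and Lemma 3 returns $\tau$ for this prefix. Such a prefix is unique.

The symbol $Y$ may have been called by a false alternative, at a position where the phrase it names does not start. The next lemma shows that the conflict is nevertheless frequent in that phrase. It is the reason why errors are not amplified.

**Lemma 4.** *In a safe version space, let $\tau=(Y,r,r',c,c')$, where $Y$ is true and names $\alpha$. Then*
$$L(\{w\mid w\text{ fails with type }\tau\})\le2(H+1)\,P_\alpha(K_\tau\Sigma^*).$$

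*Proof.* Let $v=v_1v_2$ be a word of length at most $H$ which blocks $X_0$ and receives the type $\tau$. Let $sb$ be a prefix of $v_2$. By (7) and Lemma 2, the top of $S$ after reading $v_1s$ and the top of $\alpha$ after reading $s$ have the same colour, and this colour allows $b$. By (2), the first of these tops gives $b$ at most $1+\gamma/H$ times the probability given by the second. Multiplying over the letters of $v_2$,
$$L(v_1v_2\Sigma^*)\le\Big(1+\frac\gamma H\Big)^HL(v_1\Sigma^*)\,P_\alpha(v_2\Sigma^*)\le2\,L(v_1\Sigma^*)\,P_\alpha(v_2\Sigma^*).$$
Now sum over $v$. We have $\sum_{|v_1|\le H}L(v_1\Sigma^*)\le H+1$, and $v_2$ ranges within the prefix code $K_\tau$. □

### 5.2 `lPSG` Algorithm

Let $\delta\in(0,1)$ be the confidence parameter. Set
$$p=\frac{\rho\sigma\gamma}{2T(H+1)},\qquad \zeta=\frac{p\min(\eta,g)}5,\qquad J=N(|\Sigma|+1)+(\Gamma+1)(T+|\Sigma|+2).$$
A *batch* is a fresh sample of $m=\lceil\ln(2J/\delta)/(2\zeta^2)\rceil$ words.

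```
lPSG
input : Σ, the list of cues, ℓ, ρ, θ, δ, and random words of L
output : a PSG G' and a version space

begin
  draw a batch; compute the thresholds and the colours c_U;
  start from the full version space;
  do forever
    draw a batch;
    if at most 2γm of its words fail with some type then exit the loop;
    let τ = (Y, r, r', c, c') be a most frequent type, with Y = [U, a, κ];
    draw a batch; for each word u a v y with u ∈ U and v ∈ K_τ, keep y;
    if fewer than pm/2 words y are kept then
      delete Y
    else
      if the mean of λ^|y| exceeds κ then o ← end
      else o ← the rounded frequencies of the first letters of the words y;
      if c ≠ o then delete the alternative r of Y;
      if c' ≠ o then delete the alternative r' of Y
    end if;
    clean the version space; abort if X_0 has been removed
  end do;
  extract G'
end
```

The extraction is as follows. Choose any one alternative for each auxiliary symbol. Since levels decrease, each auxiliary symbol then unfolds into a word of fewer than $8M$ main symbols. Let $\hat G$ be the simple grammar with start symbol $X_0$ and, for each $a$ allowed by $c_U$, the rule
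$$\langle U,\kappa\rangle\to a\cdot(\text{the unfolding of }[U,a,\kappa])\qquad\text{of weight }c_U(a).$$
The weights of the rules of each symbol sum to at most 1.

Let $\hat G(w)$ be the product of the weights in the derivation of $w$, or 0 if there is none. Let $z=\sum_{|w|\le H}\hat G(w)$, and let $Q=\hat G/z$ on words of length at most $H$ (abort if $z=0$). Let $n(X,a)$ be the expected number of uses of the rule $(X,a)$ under $Q$, and let $n(X)=\sum_an(X,a)$. These numbers are computed by the inside-outside recursion over lengths. The grammar $G'$ keeps the symbols and rules of positive count, with probabilities $n(X,a)/n(X)$.

The final version space *accepts* the set $W=\{w\mid |w|\le H,\ f_{X_0}(w)=\mathsf{end}\}$. For $w=w_1\cdots w_k\in W$, let $q(w)=\prod_if_{X_0}(w_1\cdots w_{i-1})(w_i)$. By (5), $q(w)$ is defined and positive.

**Theorem 3.** *Under assumption (1), `lPSG` draws a number of words polynomial in $N$, $|\Sigma|$, $\ell$, $1/\rho$, $1/\theta$ and $\log(1/\delta)$. Its running time is polynomial in these parameters and in the total length of the sample. With probability at least $1-\delta$:*

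1. *$G'$ is a PSG, and its language $L'$ satisfies $d(L,L')\le\theta$;*
2. *$L(W)\ge1-\theta$, and $0<q(w)\le L(w)\le(1+\theta)q(w)$ for every $w\in W$. In particular, no word outside the support of $L$ is accepted.*

*Proof.* **The algorithm terminates in polynomial time.**
Since $c\ne c'$, every round which does not exit removes at least one alternative. So there are at most $\Gamma+1$ rounds. All the constants, or their inverses, are polynomially bounded, and each round takes polynomial time.

**The estimates are correct.**
The algorithm uses at most $J$ empirical means of functions with values in $[0,1]$. Each function is fixed before its batch is drawn. By Hoeffding's inequality, with probability at least $1-\delta$, all these means are within $\zeta$ of their expectations. We assume this from now on.

A conditional mean is a ratio of two such means. If the condition has probability at least $p$, the error on the ratio is at most
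$$2\zeta/(p/2)<\min(\eta,g). \tag{8}$$
As $\rho\ge p$, the first batch gives accurate estimates.

**The version space remains safe.**
Consider a round which starts from a safe version space and does not exit. True symbols and true alternatives satisfy the conditions of Definition 3 on their own. So cleaning does not remove them, and it is enough to examine the explicit deletions. These are harmless if $Y$ is not true.

Let $Y=[U,a,\kappa]$ be true. By (6), it names a stack $\alpha$ such that $(Ua)^{-1}L=P_\alpha R$ and $\kappa=\kappa(R)$. The chosen type has frequency at least $2\gamma/T$, hence probability at least $\gamma/T$. By Lemma 4,
$$L(UaK_\tau\Sigma^*)\ge\rho\sigma\,P_\alpha(K_\tau\Sigma^*)\ge p.$$
So $Y$ is not deleted, and (8) applies to the words $y$.

Suppose that $r$ is a true alternative, and take the $\alpha$ and $R$ from which it arises. By Lemma 2, the verdict of $\alpha$ is $c$ on *every* word of $K_\tau$. By Lemma 1, the law of $y$ is a mixture of the languages $(v^{-1}P_\alpha)R$ with $v\in K_\tau$. There are two cases.

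1. If $c=\mathsf{end}$, all these languages equal $R$. The expectation of $\lambda^{|y|}$ is at least $\kappa+g$ by (4). Hence $o=\mathsf{end}$.
2. If $c$ is a colour, they all have the form $P_{A\beta}R$ with $A$ of colour $c$. The expectation of $\lambda^{|y|}$ is at most $\kappa-g$ by (3) and (4), so $o$ is a colour. For each letter $b$, the numbers which round to $c(b)$ and are at distance at least $\eta$ from all thresholds form an interval. This interval contains $\pi(b|A)$ for every $A$ of colour $c$. It therefore contains the probability that $y$ starts with $b$. By (8), $o=c$.

In both cases $r$ is kept. The same argument applies to $r'$.

**The set $W$ is correct and large.**
At the exit, the probability of failing with some type is at most $2\gamma+T\zeta\le3\gamma$. The probability that $|w|>H$ is at most $\gamma$. By (2), the probability that one of the first $H$ letters is not allowed by the colour of the current top is at most $2\sigma|\Sigma|H=\gamma$.

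Let $w$ be a word of the support of $L$ which avoids these three events. If $f_{X_0}$ took the value $\bot$ on a prefix of $w$, then by Lemma 2 the shortest such prefix would block $X_0$, and $w$ would fail. So $f_{X_0}(w)\neq\bot$, and Lemma 2 gives $f_{X_0}(w)=\mathsf{end}$. Hence $L(W)\ge1-5\gamma$.

For any $w\in W$, Lemma 2, (5) and (2) give $q(w)\le L(w)\le e^\gamma q(w)$. This proves statement 2.

**The output is a PSG close to $L$.**
Let each main symbol name itself, and let each auxiliary symbol name its unfolding. This is a naming of $\hat G$. By Lemma 2, $\hat G=q$ on $W$. Therefore
$$1\ge z\ge\sum_{w\in W}q(w)\ge e^{-\gamma}(1-5\gamma)\ge1-6\gamma .$$
Both $L$ and $Q$ are at least $q$ on $W$. Hence $d(L,Q)\le6\gamma$.

The termination of $G'$ follows as in [21]. Let $\Lambda(X,X')$ be the expected number of occurrences of $X'$ in a random rule of $X$ in $G'$. Let $e_0$ be the indicator vector of $X_0$. In a finite derivation every symbol introduced is expanded, so $n=e_0+n\Lambda$. Iterating gives $\sum_ie_0\Lambda^i\le n$. Thus $\|L'\|\le\sum_Xn(X)\le H$. Every remaining symbol is reached with positive probability, so it also has finite expected length, and $G'$ is a PSG.

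Relative frequencies maximize the likelihood among rule weights of sum at most 1. Consequently
$$KL(Q\,\|\,L')\le\sum_wQ(w)\ln\frac{Q(w)}{\hat G(w)}=\ln\frac1z\le12\gamma .$$
By Pinsker's inequality, $d(L,L')\le6\gamma+\sqrt{6\gamma}\le\theta$. □

**Corollary 1.** *Let $L\in L_{PSG}$ satisfy $\|L\|\le\ell$ and $\rho(L)\ge\rho$. Without any list of cues, the conclusions of Theorem 3 are obtained from a number of random words polynomial in $|\Sigma|$, $\ell$, $1/\rho$, $1/\theta$ and $\log(1/\delta)$, in time polynomial in these parameters and in the length of the sample.*

*Proof.* Since $\sum_uL(u\Sigma^*)=\|L\|+1$, at most $(\ell+1)/\rho$ prefixes have weight at least $\rho$. Their lengths are at most $\ell/\rho$. Draw $\lceil\rho^{-1}\ln(2(\ell+1)/(\rho\delta))\rceil$ words, and take as cues all their prefixes of length at most $\ell/\rho$. With probability at least $1-\delta/2$, no prefix of weight at least $\rho$ is missed. Apply Theorem 3, with confidence parameter $\delta/2$, to the grammar of Theorem 2. □

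*Remark 2.* Theorem 3 also covers nonterminals which occur only far from the beginning of a word. Suppose that a keyword $x$ occurs with probability at least $\rho$, and that its first occurrence always leaves $A$ on top. The words in which $x$ occurs only as a suffix form a cue which announces $P_A$. With probability at least $\rho/2$, a random word contains $x$ and has length at most $2\ell/\rho$. So these cues can also be collected from a polynomial sample.

*Example 1.* Take $S\to aSS\mid b$ with $\pi(a|S)=1/3$. The cue $\{a\}$ announces $P_S$, with $R=P_S$. The next letter has the same law before and after the end of this phrase. The symbol $Y=[\{a\},a,\kappa(P_S)]$ should read two copies of $S$. Suppose that a false alternative reads only one. On $v=b$ it answers $\mathsf{end}$, while the true alternative answers with a colour. After $aab$, the rest of the word has law $P_SP_S$, and $\phi(P_SP_S)\le\kappa(P_S)-g$. The length test therefore rules out the false alternative.

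### 5.3 Limits of the result

In the *noisy parity problem*, one must recover $s\in\{0,1\}^n$ from uniform vectors $x$, each labelled by $\langle s,x\rangle \bmod 2$ flipped with probability $1/4$. Kearns et al. [4] encode this problem in a PDFA with $O(n)$ states. If it is hard, $1/\rho$ cannot be replaced in Corollary 1 by the size of the grammar. A modification of their construction shows that cues do not suffice for general grammars.

**Proposition 2.** *Consider probabilistic context-free grammars in which the language of every nonterminal is announced by a word of weight at least $\rho$. Suppose that they can be learned to distance $1/100$ in time polynomial in their size, $\ell$ and $1/\rho$, by hypotheses whose probabilities are computable in polynomial time. Then the noisy parity problem can be solved in randomized polynomial time.*

*Proof.* Let $a$ be a new letter. We write stochastic languages on $\{a\}$ as polynomials. Let $D=2^{-n}(1+a)^n$, and let $E_0$ and $E_1$ be $D$ conditioned on even and odd length. Then
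$$(E_0-E_1)D=2^{1-2n}(1-a^2)^n,$$
so $d(E_0D,E_1D)=2^{-n}$.

Take nonterminals $A_{i,b}$ for $0\le i\le n$ and $b\in\{0,1\}$. For each bit $x$, the rule $A_{i-1,b}\to x\,A_{i,\,b\oplus s_ix}$ has probability $1/2$. By terminal rules, $A_{n,b}$ generates $\frac34E_b+\frac14E_{1-b}$, and a nonterminal $C$ generates $D$. The start symbol has the rule $S\to\#A_{0,0}$, of probability $1/2$. The rules $S\to\#_{i,b}A_{i,b}C$ and $S\to\#_CC$ share the remaining probability equally. All the markers are distinct letters. Every nonterminal is then announced with weight at least $1/(4n+6)$.

After $\#$, a word is a noisy parity example whose label is the parity of the number of letters $a$. After $\#_{i,b}$, its law is within $2^{-n}$ of that of $n-i$ uniform bits followed by $DD$, which does not depend on $s$. So a polynomial sample can be simulated from noisy parity examples, with negligible error.

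Given a hypothesis, predict $\langle s,x\rangle$ by comparing the total probabilities of the words $\#xa^j$, $j\le n$, for even and odd $j$. Each wrong prediction contributes at least $2^{-n}/4$ to the $\ell_1$ error. Hence at most a fraction $8/100$ of the predictions are wrong. For uniform $x$, the sum modulo 2 of the predictions at $x$ and at $x$ with its $i$-th bit flipped equals $s_i$ with probability at least $0.84$. Majority votes recover $s$. □

## Conclusion

The approach of [1] is to look for a finite base of the residual languages and to reach it through prefixes. We have shown that, when the base generates the residuals by concatenation, this gives a polynomial PAC learner which needs only random words. It applies to all probabilistic simple grammars, with arbitrary rule lengths and probabilities, and with a cost governed by the weight of the prefixes which reach the base. The exponents are large, and the output grammar need not be minimal.

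The classes generated by PSG and by PRFA are incomparable. A common extension would allow ambiguous grammars in which every nonterminal still generates a phrase. Our proof does not cover it, because it relies on there being few possible distributions for the next letter. Proposition 2 does not exclude it, because the nonterminals used there do not generate prefix codes. Its learnability remains open.
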